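# Lower Bounds on the Rank and Size of Approximate Solutions for MAXCUT and COLORING Semidefinite Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Klein and Lu reduced the space for solving the semidefinite relaxations of MAXCUT and COLORING by keeping the rank of the solution low. We show how small a solution of relative error $\epsilon$ can be, in rank and in bits. The bit bounds apply to every encoding that can be decoded without the graph. The number $n$ of nodes is assumed large, and $\epsilon$ is below an absolute constant.

For COLORING on $k$-colorable graphs with $k\ge3$, let $R=\min\{n,(k/\epsilon)^2\ln(2+\epsilon^2n/k^2)\}$. In the worst case a solution takes $\Theta(nR)$ bits and needs rank $\Omega(R)$. Hence Johnson–Lindenstrauss projection gives the optimal rank, up to a constant factor, whenever $k/\epsilon\le n^{0.49}$.

For MAXCUT on weighted graphs, let $r=\min\{1/\epsilon,\sqrt n\}$. The worst-case rank is $\Theta(r)$, and $\Omega(nr)$ bits are needed. In particular, no encoding uses $o(n^{1.5})$ bits once $\epsilon\le n^{-1/2}$.

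## 1 Introduction

A semidefinite relaxation of a graph problem assigns a unit vector to each node. The algorithms of Goemans and Williamson [8] for MAXCUT and of Karger, Motwani, and Sudan [10] for COLORING both begin by finding a near-optimal assignment. The dimension of the vectors, which is the rank of the solution matrix, governs how much memory the assignment occupies.

Barvinok [4] and Pataki [13] bounded the rank needed by an exact optimum. For a graph with $n$ nodes and $m$ edges, their bound is $O(\sqrt n)$ for MAXCUT and $O(\sqrt m)$ for COLORING. Klein and Lu [11] used it to solve the MAXCUT relaxation approximately in space $O(m+n^{1.5})$. For COLORING with a fixed number of colors they obtained rank $\tilde O(\epsilon^{-2}\sqrt n)$. They pointed out that approximate solutions can therefore have lower rank than the exact bound promises. This raises the question of how much approximation can save.

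Better upper bounds are known. Briët, de Oliveira Filho, and Vallentin [6] showed that rank $O(1/\epsilon)$ suffices for every positive semidefinite objective, and so for MAXCUT. The Johnson–Lindenstrauss lemma [9] gives rank $O((k/\epsilon)^2\log n)$ for COLORING on $k$-colorable graphs.

The known lower bounds leave the question open. The bound of [6] is tight for general positive semidefinite objectives of unrestricted order. Bhardwaj and Narayanan [5] constructed graphs whose exact MAXCUT optimum attains the Barvinok–Pataki bound. For COLORING, a $k$-clique forces rank $k-1$. The graphs of Feige, Langberg, and Schechtman [7] force rank $\Omega(\log n)$, because their chromatic number is polynomial in $n$.

Larsen and Nelson [12] proved that the Johnson–Lindenstrauss dimension is optimal when all pairwise distances must be preserved. Alon and Klartag [1] found the number of bits needed for that task. Bangachev, Bresler, Kogan, and Polyanskiy [2] study the dimension needed to preserve the margin of a Boolean matrix. A solution of the COLORING relaxation has more freedom than these problems allow. It obeys only upper bounds, and only on the edges, so it need not resemble any particular optimum.

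In this paper we show that this freedom saves at most a constant factor in the number of bits, uniformly in $n$, $k$, and $\epsilon$. The same holds for the rank, outside a narrow range of parameters. We also show that the $n^{1.5}$ term of Klein and Lu is the size of a MAXCUT solution at accuracy $n^{-1/2}$, up to a logarithmic factor.

## 2 Overview

A matrix $X$ is *feasible* if $X\succeq0$ and every $X_{ii}$ is 1. A feasible matrix of rank $d$ is the Gram matrix of unit vectors in $\mathbb R^d$.

The *solution size* of a class of $n$-node graphs is the base-2 logarithm of the length of the shortest list of matrices that contains an $\epsilon$-optimal solution for each graph in the class. Equivalently, it is the number of bits in the best encoding whose decoder has unlimited time but does not see the graph.

A lower bound on the solution size applies to any algorithm that finishes with such an encoding in its work space, as those of [11] do. It does not apply to algorithms that recompute the solution from the input, or that only sample from it, such as that of Shinde, Narayanan, and Saunderson [14].

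Below, $n_0$, $\epsilon_0$, $\kappa_0$, and all implied constants are absolute.

### 2.1 MAXCUT

Given positive edge weights $C_{ij}$, the program VECTOR MAXCUT maximizes $\sum_{ij\in E}C_{ij}(1-X_{ij})/2$ over feasible $X$. A feasible matrix is *$\epsilon$-optimal* if its value is at least $1-\epsilon$ times the optimum.

**Theorem 1** Let $n\ge n_0$, $0<\epsilon\le\epsilon_0$, and $r=\min\{1/\epsilon,\sqrt n\}$.

- Some weighted graph with $n$ nodes and $O(n)$ edges has only $\epsilon$-optimal solutions of rank $\Omega(r)$. Rank $O(r)$ suffices for every weighted $n$-node graph.
- The solution size of weighted $n$-node graphs is $\Omega(nr)$ and $O(nr\log(1/\epsilon))$.

The upper bounds follow from [4, 6, 13]. For the lower bounds, one part of the graph forces a nearly orthonormal frame of $\Omega(r)$ vectors. The other nodes then record $\Omega(r)$ bits each in small displacements along that frame.

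### 2.2 COLORING

For a graph $G$ with at least one edge, the program VECTOR COLORING asks for the largest $\rho=\rho(G)$ such that some feasible $X$ has $X_{ij}\le-\rho$ on every edge. A feasible matrix is *$\epsilon$-optimal* if $X_{ij}\le-(1-\epsilon)\rho(G)$ on every edge. If $G$ is $k$-colorable, then $\rho(G)\ge1/(k-1)$ [10].

**Theorem 2** Let $n\ge n_0$, $k\ge3$, $0<\epsilon\le\epsilon_0$, and
$$R=\min\Big\{n,\ \frac{k^2}{\epsilon^2}\ln\Big(2+\frac{\epsilon^2n}{k^2}\Big)\Big\}.$$

- Some $k$-colorable $n$-node graph has only $\epsilon$-optimal solutions of rank $\Omega(R)$.
- The solution size of $k$-colorable $n$-node graphs is $\Theta(nR)$.

The rank bound matches the Johnson–Lindenstrauss bound when $k/\epsilon\le n^{0.49}$. When $k/\epsilon\ge\sqrt n$ it is $\Omega(n)$, so approximation then saves only a constant factor over the Barvinok–Pataki bound. Between these ranges we do not prove a matching upper bound on the rank. There $R$ is the dimension that Larsen and Nelson [12] conjectured to suffice for all point sets at distortion $\epsilon/k$.

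Like [1, 12], we use a counting argument. Our graphs are built from random points on a sphere, as in [7]. A good solution must have noticeably larger entries on many non-edges than on the edges, so it identifies a set of pairs that contains no edge. We show that any fixed large set is very unlikely to have this property. The main difficulty is that a solution may put large entries on only a few pairs. Such solutions can be described more coarsely, so we count each magnitude separately.

### 2.3 COLORING with extra colors

A *vector $\kappa$-coloring* is a feasible $X$ with $X_{ij}\le-1/(\kappa-1)$ on every edge. The next theorem shows that the lower bound decays only slowly when many more colors are allowed.

**Theorem 3** Let $\kappa_0\le\kappa\le K$ and $n\ge K^6$. Some $n$-node graph has a vector $\kappa$-coloring, while each of its vector $K$-colorings has rank
$$\Omega\Big(\frac{\kappa^2\log n}{\log(2K/\kappa)}\Big).$$

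For $K=2\kappa$ this matches the Johnson–Lindenstrauss bound $O(\kappa^2\log n)$.

### 2.4 Outline

Section 3 lists the standard facts we use, and Section 4 counts matrices of inner products. Section 5 proves Theorem 1. Sections 6 and 7 study random vectors. Sections 8 and 9 apply the results to prove Theorems 2 and 3.

## 3 Preliminaries

All norms are Euclidean. A *$t$-cover* of a set of matrices is a collection of matrices such that each matrix of the set is within $t$, in every entry, of some member of the collection.

We use Hoeffding's inequality and the following facts. Facts 1–4 can be found in [16]. In Facts 3 and 4, $g$ is a standard Gaussian vector.

1. *Nets.* For $0<\eta\le1$, the unit ball of $\mathbb R^d$ has a subset of at most $(3/\eta)^d$ points within distance $\eta$ of each of its points. The same holds for the unit sphere.
2. *Grothendieck's inequality, in dual form.* If $X_{ab}=\langle v_a,w_b\rangle$ for vectors of norm at most 1, then $X=2\,\mathbb E[xy^T]$ for some jointly distributed sign vectors $x,y$.
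3. *Sudakov's inequality.* If the points of a finite set $Z$ are pairwise at distance at least $\delta$, then $\mathbb E\max_{z\in Z}\langle g,z\rangle\ge c_1\delta\sqrt{\ln|Z|}$, where $c_1>0$ is absolute.
4. *Gaussian concentration.* If $f$ is $L$-Lipschitz and $t\ge0$, then $\Pr[f(g)\le\mathbb Ef(g)-t]\le e^{-t^2/(2L^2)}$.
5. *Restricted isometry* [3]. There is an absolute $C_1\ge1$ with the following property. Let $N\ge4s$ and $D\ge C_1s\ln(N/s)$, and let $g_1,\dots,g_N$ be independent standard Gaussian vectors in $\mathbb R^D$. With probability at least $0.99$,
$$\tfrac12\sqrt D\,\|x\|\le\Big\|\sum_ix_ig_i\Big\|\le2\sqrt D\,\|x\|\tag{1}$$
for all $x$ with at most $2s$ nonzero entries.

## 4 Compact representation of inner-product matrices

Define
$$H(n,t)=C_0\,nt^{-2}\ln(2+t^2n),$$
where $C_0$ is a sufficiently large constant. The bound in the next lemma is due to Alon and Klartag [1]. We include a short proof by Maurey's sampling method.

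**Lemma 1** For every $t>0$, the $n\times n$ matrices $(\langle v_a,w_b\rangle)$ with $\|v_a\|,\|w_b\|\le1$ have a $t$-cover of size at most $e^{H(n,t)}$.

**Proof** For $t\ge1$ the zero matrix is a cover, so assume $t<1$. Let $L=2+t^2n$ and $p=\lceil16t^{-2}\ln L\rceil$. Given $X$, let $S$ be the average of $p$ independent copies of the matrix $2xy^T$ of Fact 2. Hoeffding's inequality gives
$$\Pr[|X_{ab}-S_{ab}|\ge jt]\le2L^{-2j^2}\qquad(j=1,2,\dots).$$

Let $Y$ be $(X-S)/t$ with each entry rounded toward zero. Then $S+tY$ is within $t$ of $X$. Summing over $j$ gives $\mathbb E|Y_{ab}|\le4/L^2$, so some outcome has $\sum_{a,b}|Y_{ab}|\le4n^2/L^2$.

There are at most $2^{2np}$ choices of $S$. The number of integer matrices $Y$ obeying the last inequality is at most
$$L^{4n^2/L^2}\Big(\sum_{z\in\mathbb Z}L^{-|z|}\Big)^{n^2}\le L^{4n^2/L^2}(1+4/L)^{n^2}\le e^{8n^2/L}\le e^{8n/t^2}.$$
The matrices $S+tY$ form the required cover. $\square$

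**Lemma 2** For $t>0$ and $0<\eta\le1$, the feasible $n\times n$ matrices of rank at most $d$ have a $2\eta t$-cover of size at most $(3/\eta)^{nd}e^{H(n,t)}$.

**Proof** Write $X_{ab}=\langle v_a,v_b\rangle$ with unit vectors in $\mathbb R^d$. Let $v_a'$ be a net point within $\eta$ of $v_a$. Then
$$X_{ab}-\langle v'_a,v'_b\rangle=\langle v_a-v_a',v_b\rangle+\langle v_a',v_b-v_b'\rangle.$$
The right side is $2\eta$ times the inner product of $((v_a-v'_a)/\eta,\ v_a')/\sqrt2$ and $(v_b,\ (v_b-v_b')/\eta)/\sqrt2$. Both vectors have norm at most 1, so Lemma 1 covers the difference. $\square$

## 5 The lower bound for VECTOR MAXCUT

Fix integers $d\ge56$ and $N\ge1$. Let $b_0,\dots,b_d$ be the standard basis of $\mathbb R^{d+1}$. The graph is built from *tests*. Each test $i$ has a vector $w_i$ and a weight $\pi_i$.

- The *frame tests* have vectors $b_a+b_c$ and $b_a-b_c$ for $1\le a<c\le d$. They share total weight $1/2$ equally. This configuration is the one underlying Slofstra's generalized CHSH games [15].
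- The $N$ *data tests* have vectors $b_0+\frac1d\sum_{a=1}^d\sigma_{ia}b_a$, where the $\sigma_i\in\{\pm1\}^d$ are independent and uniform. They also share total weight $1/2$ equally.

Every test has $\sum_a|w_{ia}|=2$ and $\lambda_i:=\|w_i\|\in[1,\sqrt2]$. Let $\omega_a=\sum_i\pi_i|w_{ia}|$. Then $\sum_a\omega_a\le2$, and the frame tests alone give $\omega_a\ge1/d$ for $a\ge1$.

The graph has nodes $a^+,a^-$ for each coordinate $a$, and nodes $i^+,i^-$ for each test $i$. Its edges are as follows.

- For each $a$ there is an edge $a^+a^-$ of weight $2\omega_a$.
- If $w_{ia}>0$, there are edges $i^+a^-$ and $i^-a^+$. If $w_{ia}<0$, there are edges $i^+a^+$ and $i^-a^-$. Each has weight $\pi_i|w_{ia}|/2$.

The total weight $W$ is at most 6.

Given a feasible solution, write the vectors of $a^\pm$ as $z_a\pm e_a$ and those of $i^\pm$ as $y_i\pm x_i$. Thus $\|z_a\|^2+\|e_a\|^2=\|y_i\|^2+\|x_i\|^2=1$. Define
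$$f_i=\sum_aw_{ia}e_a,\qquad\delta_i=\|\lambda_ix_i-f_i\|^2+\|y_i\|^2.$$
Also define
$$M=\sum_i\frac{\pi_i}{2\lambda_i}w_iw_i^T,\qquad\zeta=\sum_{a\ne c}|M_{ac}|,\qquad\Delta=12\epsilon+\zeta.$$

**Lemma 3** Every $\epsilon$-optimal solution satisfies $\frac14\sum_i\pi_i\delta_i+2\sum_a\omega_a\|z_a\|^2\le\Delta$.

**Proof** The value of a solution is $(W+\Phi)/2$, where
$$\Phi=\sum_i\pi_i\Big(\langle x_i,f_i\rangle-\Big\langle y_i,\sum_a|w_{ia}|z_a\Big\rangle\Big)+2\sum_a\omega_a(1-2\|z_a\|^2).$$
The choice $e_a=b_a$, $x_i=w_i/\lambda_i$, $z_a=y_i=0$ attains $\Phi^*=\sum_i\pi_i\lambda_i+2\sum_a\omega_a$. The optimum is at most $W\le6$, so an $\epsilon$-optimal solution has $\Phi\ge\Phi^*-12\epsilon$.

For each test we have
$$\langle x_i,f_i\rangle=\frac{\lambda_i}2\|x_i\|^2+\frac{\|f_i\|^2-\|\lambda_ix_i-f_i\|^2}{2\lambda_i}$$
and
$$-\Big\langle y_i,\sum_a|w_{ia}|z_a\Big\rangle\le\frac{\lambda_i}4\|y_i\|^2+\frac1{\lambda_i}\Big\|\sum_a|w_{ia}|z_a\Big\|^2\le\frac{\lambda_i}4\|y_i\|^2+2\sum_a|w_{ia}|\,\|z_a\|^2.$$
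Since $\|x_i\|^2=1-\|y_i\|^2$ and $1\le\lambda_i\le2$, the two left sides add up to at most
$$\frac{\lambda_i}2+\frac{\|f_i\|^2}{2\lambda_i}-\frac{\delta_i}4+2\sum_a|w_{ia}|\,\|z_a\|^2.$$
Moreover,
$$\sum_i\frac{\pi_i\|f_i\|^2}{2\lambda_i}=\sum_{a,c}M_{ac}\langle e_a,e_c\rangle\le\operatorname{tr}M+\zeta=\frac12\sum_i\pi_i\lambda_i+\zeta.$$
Therefore $\Phi\le\Phi^*+\zeta-\frac14\sum_i\pi_i\delta_i-2\sum_a\omega_a\|z_a\|^2$, and the lemma follows. $\square$

Let $F$ be the matrix with columns $e_1,\dots,e_d$. For a data test $i$, let $t_i=d(\lambda_ix_i-e_0)$. All data tests have $\lambda_i=\sqrt{1+1/d}$. Hence $F$ and the $t_i$ are determined by the solution vectors alone. Let $\gamma=10^{-4}$.

**Lemma 4** Suppose $\Delta\le\gamma/d$. In every $\epsilon$-optimal solution,

- at most $0.03d$ eigenvalues of $F^TF$ are below $1/2$, and
- at least half of the data tests satisfy $\|F\sigma_i-t_i\|^2\le16\gamma d$.

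**Proof** By Lemma 3, the average of $\delta_i$ over either kind of test is at most $8\Delta$. For a frame test, $1-\|x_i\|\le\|y_i\|$ gives
$$\big|\|f_i\|-\sqrt2\big|\le\|\lambda_ix_i-f_i\|+\sqrt2\|y_i\|\le\sqrt{3\delta_i}.$$
Since $\|f_i\|\le2$, it follows that $|\|f_i\|^2-2|\le6\sqrt{\delta_i}$.

If $i$ and $i'$ are the two frame tests on $a,c$, then $4\langle e_a,e_c\rangle=\pm(\|f_i\|^2-\|f_{i'}\|^2)$. Hence $\langle e_a,e_c\rangle^2\le\frac92(\delta_i+\delta_{i'})$. The squares of the off-diagonal entries of $F^TF-I$ therefore add up to at most $72\Delta d^2$. The squares of its diagonal entries add up to at most $\sum_{a\ge1}\|z_a\|^2\le\Delta d/2$.

The total is at most $73\gamma d$. This total is also the sum of the squared eigenvalues of $F^TF-I$, and each eigenvalue of $F^TF$ below $1/2$ contributes more than $1/4$. This proves the first statement.

For a data test, $\|F\sigma_i-t_i\|^2\le d^2\delta_i$. The average of this quantity is at most $8\gamma d$, and Markov's inequality gives the second statement. $\square$

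**Lemma 5** Fix a vector $t$ and a matrix $F$ satisfying the first statement of Lemma 4. For uniform $\sigma\in\{\pm1\}^d$,
$$\Pr[\|F\sigma-t\|^2\le16\gamma d]\le e^{-d/20}.$$

**Proof** Take a singular value decomposition $F=\sum_js_jp_jq_j^T$. Let $A$ be the affine space of all $v$ such that $s_j\langle q_j,v\rangle=\langle p_j,t\rangle$ whenever $s_j^2\ge1/2$. Then $\dim A\le0.03d$ and $\|F\sigma-t\|^2\ge\frac12\operatorname{dist}(\sigma,A)^2$. The event in the lemma thus implies $\operatorname{dist}(\sigma,A)\le\sqrt d/4$.

The projections of all sign vectors onto $A$ lie in a ball of radius $\sqrt d$ in $A$. By Fact 1, the event puts $\sigma$ within $\sqrt d/2$ of one of at most $12^{0.03d}$ fixed points. A sign vector that close to a point differs from its sign pattern in at most $d/4$ coordinates, which has probability at most $e^{-d/8}$. Finally, $12^{0.03d}e^{-d/8}\le e^{-d/20}$. $\square$

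**Proof of Theorem 1** Let $d=\lfloor10^{-6}r\rfloor$ and $N=\lfloor n/4\rfloor$. For suitable $n_0$ and $\epsilon_0$ we have $d\ge56$ and $12\epsilon+2/\sqrt N\le\gamma/d$. The graph has $2d^2+2+2N\le n$ nodes, and we add isolated nodes to reach $n$.

For the rank bound, omit the data tests. The graph then has $O(d^2)=O(n)$ edges. The proofs of Lemma 3 and of the first statement of Lemma 4 are unchanged. The off-diagonal contributions of the frame tests to $M$ cancel, so $\zeta=0$. Hence $F$, and with it the solution, has rank at least $0.97d$.

For the size bound, keep the data tests. For distinct $a,c\ge1$ we have $\mathbb E|M_{0a}|\le1/(4d\sqrt N)$ and $\mathbb E|M_{ac}|\le1/(4d^2\sqrt N)$. Thus $\mathbb E\zeta\le1/\sqrt N$, and $\Delta\le\gamma/d$ with probability at least $1/2$.

Now fix a feasible $X$ and vectors realizing it. By Lemmas 4 and 5 and the independence of the $\sigma_i$,
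$$\Pr[\Delta\le\gamma/d\text{ and }X\text{ is }\epsilon\text{-optimal}]\le2^Ne^{-dN/40}\le e^{-dN/80}.$$
A list that serves every graph therefore has at least $\frac12e^{dN/80}=2^{\Omega(nr)}$ members.

For the upper bounds, some optimal solution has rank at most $\sqrt{2n}$ [4, 13]. Also, for every $p$, some solution of rank at most $p$ attains a $1-O(1/p)$ fraction of the optimum [6]. So there is an $(\epsilon/2)$-optimal solution of rank $O(r)$. Moving its vectors to an $(\epsilon/8)$-net of the sphere changes the value by at most $\epsilon/8$ times the total weight. The optimum is at least half the total weight, so the result is $\epsilon$-optimal. It is described by $O(nr\log(1/\epsilon))$ bits. $\square$

## 6 Far pairs among random vectors

The following notation is used in the rest of the paper. Let $N$ and $s$ be positive integers such that $\Lambda:=N/s\ge2^{30}$. Put $\ell=\ln\Lambda$ and $D=\lceil C_1s\ell\rceil$.

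Choose independent standard Gaussian vectors $g_1,\dots,g_N$ in $\mathbb R^D$. A family of vectors in $\mathbb R^D$ is *spread* if it satisfies (1) for all $x$ with at most $2s$ nonzero entries. Deleting or negating vectors preserves this property. Let $\mathcal S$ be the event that $g_1,\dots,g_N$ are spread, so that $\Pr[\mathcal S]\ge0.99$.

**Lemma 6** There is an absolute $c_2>0$ such that the following holds. Let $1\le\nu\le s$ be an integer, and let $(y_j)$ be a fixed spread family of at least $\nu\sqrt\Lambda$ vectors. For a standard Gaussian vector $g$,
$$\Pr\big[\langle g,y_j\rangle\le c_2\sqrt{\ell D}\text{ for all }j\big]\le e^{-c_2^2\nu\ell/8}.$$

**Proof** Let $Q=\lfloor\sqrt\Lambda\rfloor$, and form $\nu$ disjoint groups of $Q$ vectors each. A word $\xi\in\{1,\dots,Q\}^\nu$ selects one vector from each group. Let $z_\xi$ be the sum of the selected vectors divided by $\sqrt D$.

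At most $2^\nu Q^{\nu/2}$ words lie within Hamming distance $\nu/2$ of a given word. A greedy choice therefore gives a code with pairwise distances above $\nu/2$ and with at least $(\sqrt Q/2)^\nu\ge\Lambda^{\nu/5}$ words. By (1), distinct codewords satisfy
$$\|z_\xi\|\le2\sqrt\nu,\qquad\|z_\xi-z_{\xi'}\|\ge\sqrt\nu/2.$$

Let $f(g)$ be the maximum of $\langle g,z_\xi\rangle$ over the code. This function is $2\sqrt\nu$-Lipschitz. Fact 3 gives $\mathbb Ef(g)\ge2c_2\nu\sqrt\ell$, where $c_2=c_1/(4\sqrt5)$. The event in the lemma implies $f(g)\le c_2\nu\sqrt\ell$, so Fact 4 completes the proof. $\square$

Let $V=\{\pm1,\dots,\pm N\}$, and let $u_{\pm i}=\pm g_i/\|g_i\|$. Define
$$\mu=\frac{c_3}{\sqrt s},\qquad\text{where }c_3=\min\Big\{\frac1{10},\frac{c_2}{4\sqrt{2C_1}}\Big\}.$$
Since $D\le2C_1s\ell$, we have $4\mu D\le c_2\sqrt{\ell D}$.

A *pair* is an ordered pair $(a,b)\in V^2$ with $|a|\ne|b|$. It is *far* if $\langle u_a,u_b\rangle\le-\mu$. A set $T$ of pairs defines a simple graph on $\{1,\dots,N\}$, in which $|a|$ and $|b|$ are adjacent whenever $(a,b)\in T$. Let $\deg_T$ denote the degree in that graph.

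**Lemma 7** Fix a set $T$ of pairs, and let $\nu_i=\min\{s,\lfloor\deg_T(i)/(2\sqrt\Lambda)\rfloor\}$. With $c_4=c_2^2/16$,
$$\Pr[\mathcal S\text{ and no pair of }T\text{ is far}]\le\exp\Big(-c_4\ell\sum_i\nu_i\Big).$$
If $|T|\ge4qN^2$ and $qs\ge2$, this is at most $\exp(-c_4qNs\ell/2)$.

**Proof** Take a maximum cut $(A,B)$ of the graph of $T$. Every node has at least half of its neighbors on the other side. Name the sides so that $\sum_{i\in A}\nu_i\ge\frac12\sum_i\nu_i$. Condition on the vectors $g_j$ with $j\in B$. We may assume that they are spread, since otherwise $\mathcal S$ fails.

Consider $i\in A$ with $\nu_i\ge1$. For each neighbor $j\in B$, fix a pair of $T$ that makes $i$ and $j$ adjacent, and let $\sigma_{ij}$ be the product of its two signs. If $\mathcal S$ holds and that pair is not far, then
$$\langle g_i,-\sigma_{ij}g_j\rangle<\mu\|g_i\|\|g_j\|\le4\mu D\le c_2\sqrt{\ell D}.$$
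There are at least $\nu_i\sqrt\Lambda$ such neighbors. By Lemma 6, the probability that $\langle g_i,-\sigma_{ij}g_j\rangle\le c_2\sqrt{\ell D}$ for all of them is at most $e^{-c_2^2\nu_i\ell/8}$. These events are conditionally independent for different $i\in A$, which proves the first bound.

Each edge of the graph of $T$ comes from at most eight pairs. So $|T|\ge4qN^2$ implies $\sum_i\deg_T(i)\ge qN^2$. Since $\deg_T(i)/\Lambda\le s$ and $2\sqrt\Lambda\le\Lambda$, we have $\nu_i\ge\deg_T(i)/\Lambda-1$. Hence $\sum_i\nu_i\ge N(qs-1)\ge qNs/2$. $\square$

## 7 Separating the far pairs from the average

Let $\tau=\mu/50$. Fix a number $\theta\ge-1$ and a set $P$ of at least $2N^2$ pairs, both independent of the random vectors. A feasible matrix $X$ indexed by $V$ is a *separator* if

1. $X_{ab}\le\theta$ for every far pair $(a,b)\in P$, and
2. the average of $X_{ab}$ over $P$ is at least $\theta+\tau$.

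We need one estimate for $H$. For $\beta\ge1$,
$$H(2N,\beta/\sqrt s)=\frac{2C_0Ns}{\beta^2}\ln(2+2\beta^2\Lambda)\le2C_0\frac{2+\ln\beta}{\beta^2}\,Ns\ell.\tag{2}$$

**Lemma 8** There are absolute constants $c>0$ and $s_0$ such that the following statements hold for $s\ge s_0$.

- With probability at least $0.9$, no separator has rank at most $cs\ell$.
- For any fixed list of at most $e^{cNs\ell}$ matrices, with probability at least $0.9$ no member is a separator.

**Proof** We first sort the separators by the magnitude of their large entries. For $j\ge0$, let $t_j=2^{j-1}\tau$. Given a separator $X$, let $p_j$ be the fraction of $P$ on which $X_{ab}\ge\theta+t_j$. Every real $v$ satisfies $v\le t_0+\sum_jt_j\mathbf 1[v\ge t_j]$. Averaging this with $v=X_{ab}-\theta$ gives $\sum_j2^jp_j\ge1$.

Since $\sum_j(2/3)^j/4<1$, some $j$ has $p_j\ge3^{-j}/4$. We say that $X$ has *level* $j$ for any such $j$. A level satisfies $t_j\le2$, so $2^j=O(\sqrt s)$ and $3^j=O(s^{0.8})$. There are thus $O(\log s)$ possible levels. If $s_0$ is large, all of them satisfy $3^{-j}s\ge16$.

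Suppose a separator $X$ of level $j$ is within $t_j/3$ of a fixed matrix $Y$. Consider the fixed set
$$T=\{(a,b)\in P:Y_{ab}\ge\theta+2t_j/3\}.$$
It contains every pair of $P$ with $X_{ab}\ge\theta+t_j$, so $|T|\ge4qN^2$ for $q=3^{-j}/8$. It contains no far pair, because $X_{ab}>\theta$ on $T$. Let $c_5=c_4/16$. By Lemma 7, every fixed collection $\mathcal Y$ satisfies
$$\Pr[\mathcal S\text{ and some level-}j\text{ separator is within }t_j/3\text{ of a member of }\mathcal Y]\le|\mathcal Y|\,e^{-c_53^{-j}Ns\ell}.\tag{3}$$

*High levels.* We have $t_j/3=\beta_j/\sqrt s$, where $\beta_j=2^jc_3/300$. Also $(2+\ln\beta_j)/\beta_j^2=o(3^{-j})$ as $j\to\infty$. By (2), there is an absolute $j_0$ such that
$$H(2N,t_j/3)\le\tfrac14c_53^{-j}Ns\ell\qquad\text{for all }j\ge j_0.$$
For each possible level $j\ge j_0$, apply (3) to the $(t_j/3)$-cover of Lemma 1. This covers all feasible matrices, regardless of rank. The probability that $\mathcal S$ holds and a separator of level $j$ exists is therefore at most $e^{-c_5N}$.

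*Low levels.* For the first statement, let $\mathcal Y$ be the cover of Lemma 2 for rank $\lfloor cs\ell\rfloor$, with $t=t_{j_0}/3$ and $\eta=2^{-j_0-1}$. It is a $(t_0/3)$-cover. For the second statement, let $\mathcal Y$ be the given list. In either case, a sufficiently small absolute $c$ ensures
$$\ln|\mathcal Y|\le\tfrac12c_53^{-j_0}Ns\ell.$$
The right side of (3) is then at most $e^{-c_5N}$ for each possible level $j<j_0$.

The total failure probability is at most $0.01+O(\log s)\,e^{-c_5N}$. Since $N\ge s\ge s_0$, this is below $0.1$ when $s_0$ is large. $\square$

## 8 The lower bound for VECTOR COLORING

Let $h=\max\{2,\lfloor k/2\rfloor\}$, and suppose that $h$ divides $N$. Split $\{1,\dots,N\}$ into $h$ equal classes, and put $-i$ in the class of $i$. Let $P$ be the set of pairs whose ends lie in different classes. Then $|P|=4N^2(1-1/h)\ge2N^2$.

The graph $G$ contains the nodes of $V$ and an edge for each far pair in $P$. The rest of $G$, and a number $\rho_0$, depend on $k$.

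- If $k\ge4$, join each $i$ to $-i$ by an edge. Let $\rho_0=1/(2h-1)$.
- If $k=3$, join each $i$ to $-i$ by a path of length three through two new nodes. Let $\rho_0$ be the root of $4\rho^3=1+\rho$ in $(0.75,0.77)$.

In both cases $\rho_0\le3/k$.

**Lemma 9** For every outcome of the random vectors, the following statements hold.

- $G$ is $k$-colorable.
- $\rho(G)\ge\rho_0+2\tau$.
- If $X$ is feasible and at most $-\rho_0$ on every edge, then its average over $P$ is at least $-\rho_0$.

**Proof** Let $\rho=\rho_0+2\tau=\rho_0+\mu/25$. Let $f_1,\dots,f_h$ be unit vectors orthogonal to $\mathbb R^D$, with pairwise inner products $-1/(h-1)$. For the second statement, we give a node $a$ of class $p$ the vector
$$\sqrt\alpha\,f_p+\sqrt{1-\alpha}\,u_a,$$
with $\alpha$ chosen below. The inner product of $i$ and $-i$ is then $2\alpha-1$. That of a far pair in $P$ is at most $-\alpha/(h-1)-(1-\alpha)\mu$.

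For the third statement, let $v_a$ be vectors realizing $X$, and let $m_p$ be their mean over class $p$. This mean is an average of midpoints $(v_i+v_{-i})/2$. The average of $X$ over $P$ is
$$\frac{\|\sum_pm_p\|^2-\sum_p\|m_p\|^2}{h(h-1)}\ge-\frac{\max_p\|m_p\|^2}{h-1}.$$
So it suffices to show that each midpoint has squared norm at most $(h-1)\rho_0$.

*The case $k\ge4$.* Coloring each node by its class and sign uses $2h\le k$ colors.

Note that $(1-\rho_0)/2=(h-1)\rho_0$. The edge between $i$ and $-i$ therefore gives the required bound on the midpoint.

Take $\alpha=(1-\rho)/2$. Then $2\alpha-1=-\rho$, and
$$\frac\alpha{h-1}+(1-\alpha)\mu\ge\rho_0-\tau+\frac\mu2\ge\rho.$$

*The case $k=3$.* Give the two classes different colors. The inner nodes of each path take the two colors not used by its ends.

For $x\in[1/2,1]$, let $\psi(x)=4x^3-3x=\cos(3\arccos x)$. Suppose four unit vectors along a path have consecutive inner products at most $-x$. After every second vector is negated, consecutive angles are at most $\arccos x$. Hence the original end vectors have inner product at most $-\psi(x)$. Conversely, if two unit vectors have inner product exactly $-\psi(x)$, trisecting the angle between one and the negative of the other produces such a path.

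Since $\psi(\rho_0)=1-2\rho_0$, each midpoint has squared norm at most $(1-\psi(\rho_0))/2=\rho_0$, as required.

Take $\alpha=(1-\psi(\rho))/2$. Then $2\alpha-1=-\psi(\rho)$, so the paths can be completed. We have $0\le\psi'\le9$ on $[1/2,1]$, which gives $\rho_0-9\tau\le\alpha\le\rho_0<0.77$. Therefore
$$\alpha+(1-\alpha)\mu\ge\rho_0-9\tau+0.23\cdot50\tau\ge\rho.\qquad\square$$

**Proof of Theorem 2** For the lower bounds we may assume $k\le\sqrt n$. Indeed, replacing a larger $k$ by $\lfloor\sqrt n\rfloor$ shrinks the class of graphs and leaves $R=\Theta(n)$.

Let $N$ be the largest multiple of $h$ not exceeding $n/4$, so that $N\ge n/8$. Let
$$s=\min\Big\{\Big\lfloor\Big(\frac{c_3k}{300\epsilon}\Big)^2\Big\rfloor,\ \lfloor2^{-30}N\rfloor\Big\}.$$
Suitable $n_0$ and $\epsilon_0\le1/4$ ensure $s\ge s_0$. If the second term is the minimum, then $s\ell=\Omega(n)$. Otherwise $s=\Theta(k^2/\epsilon^2)$ and $\Lambda\ge\max\{2^{30},\epsilon^2n/(8k^2)\}$. In both cases $s\ell=\Omega(R)$.

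The graph $G$ has at most $4N$ nodes, and we add isolated nodes to reach $n$. The choice of $s$ gives $\epsilon\rho_0\le3\epsilon/k\le\tau/2$. By Lemma 9,
$$(1-\epsilon)\rho(G)\ge(1-\epsilon)(\rho_0+2\tau)\ge\rho_0+\tau.$$
So every $\epsilon$-optimal solution is at most $\theta:=-\rho_0-\tau$ on every edge. By Lemma 9 again, its average over $P$ is at least $\theta+\tau$. Its restriction to $V$ is thus a separator.

The first statement of Lemma 8 now gives a graph whose $\epsilon$-optimal solutions all have rank above $cs\ell=\Omega(R)$. The second shows that every list of at most $e^{cNs\ell}$ matrices fails on some graph. Hence the solution size is $\Omega(nR)$.

For the upper bound, take the cover of Lemma 1 with $t=\epsilon/(2k)$. Replace each member by a feasible matrix within $t$ of it, and discard the member if there is none. An optimal solution for a $k$-colorable graph is within $2t\le\epsilon\rho(G)$ of a matrix on the resulting list, and that matrix is $\epsilon$-optimal. Alternatively, list one optimal solution for each of the at most $2^{n^2}$ graphs. The shorter list gives solution size $O(nR)$. $\square$

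## 9 The lower bound for VECTOR COLORING with extra colors

**Proof of Theorem 3** Use Section 6 with $N=n$ and $s=\lfloor c_3^2(\kappa-1)^2\rfloor$. If $\kappa_0$ is large, then $s=\Theta(\kappa^2)$, $s\le K^2$, and $\Lambda\ge n^{2/3}\ge2^{30}$. In particular $\ell=\Theta(\log n)$.

Let $G$ be the graph on $\{1,\dots,n\}$ whose edges are the far pairs. Since $\mu\ge1/(\kappa-1)$, the vectors $u_i$ give a vector $\kappa$-coloring of $G$.

Let $X$ be any vector $K$-coloring, so that $X_{ij}\le-1/K$ on every edge. Call an entry *high* if it is at least $-1/(2K)$. We claim that at least $n/2$ rows each contain at least $n/(8K)$ high entries. Otherwise, the rows with fewer high entries index a principal submatrix of order at least $n/2$. Each row sum of that submatrix is at most
$$\frac n{8K}-\frac1{2K}\Big(\frac n2-\frac n{8K}\Big)<0,$$
which contradicts $X\succeq0$.

Suppose $X$ is within $1/(8K)$ of a fixed matrix $Y$, and let
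$$T=\{(i,j):i\ne j,\ Y_{ij}\ge-5/(8K)\}.$$
This set contains all high off-diagonal positions of $X$ and no far pair. Since $n\ge K^6$, at least $n/2$ nodes have
$$\deg_T(i)\ge\frac n{8K}-1\ge2K\sqrt n\ge2s\sqrt\Lambda.$$
These nodes have $\nu_i=s$ in Lemma 7. So the probability that $\mathcal S$ holds and some vector $K$-coloring is within $1/(8K)$ of $Y$ is at most $e^{-c_4ns\ell/2}$.

By (2), there is an absolute $\beta\ge1$ such that $t=\beta/\sqrt s$ satisfies $H(n,t)\le c_4ns\ell/8$. Let $\eta=\sqrt s/(16\beta K)$. Then $\eta\le1$, $2\eta t=1/(8K)$, and $\ln(3/\eta)=O(\log(2K/\kappa))$. Put
$$d=\Big\lfloor\frac{c_4s\ell}{8\ln(3/\eta)}\Big\rfloor.$$
By Lemma 2, the feasible matrices of rank at most $d$ have a $1/(8K)$-cover of size at most $e^{c_4ns\ell/4}$. The probability that $G$ has a vector $K$-coloring of rank at most $d$ is therefore at most $0.01+e^{-c_4ns\ell/4}$, which is below 1 for large $\kappa_0$. For some outcome, every vector $K$-coloring has rank at least $d+1=\Omega(\kappa^2\log n/\log(2K/\kappa))$. $\square$
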